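# Polynomial, exponential, factorial, and doubly exponential times to satisfaction in network games with aspiration-driven players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational aspiration-driven players change strategy whenever their average payoff falls below a common aspiration. We ask how long they can take to reach full satisfaction under asynchronous updating, in the worst case over undirected networks and initial states, counting only trajectories that do reach it. For every symmetric two-strategy game and every aspiration different from the four payoffs, the mean time for $N$ players falls into one of four classes: at most quadratic, exponential, factorial ($e^{\Theta(N\ln N)}$), or doubly exponential. The boundaries between the classes are explicit. The doubly exponential class consists of anti-coordination games and is realized on specially constructed networks of bounded degree. Neither of the two slowest classes occurs on the complete graph or at a fixed positive temperature. In the doubly exponential class, synchronous updating settles into a fixed point or a two-cycle within $O(N^2)$ rounds. For the prisoner's dilemma with an aspiration between punishment and reward, the comparison is reversed: reaching full satisfaction takes at most $N$ asynchronous switches, but can take exponentially many synchronous rounds.

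## I. Introduction

Suppose that a population keeps changing strategies for as long as we observe it. Has it reached a steady state, or is it on its way to a configuration that satisfies everyone? How long might we have to wait to find out? Does the answer depend on the game, on the network, or on the order in which players revise their choices?

These questions arise in aspiration dynamics, where a player compares her payoff with a fixed reference level. Under weak selection, the favored strategy does not depend on the network [1, 2]. Aguilar-Janita, Khalil, Leyva, and Sendiña-Nadal studied all levels of rationality, first in mean field [3] and then on networks [4]. They reduced the game and the aspiration to two real parameters and two signs, and sorted the long-run states into full satisfaction, partial satisfaction, and full dissatisfaction. They also remarked that networks slow the dynamics, and left relaxation times for a separate study. Here we determine how large the slowdown can be, throughout their parameter space.

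The closest results concern threshold automata. Energy functions give polynomial bounds for synchronous updating, and for asynchronous updating when the two switching thresholds do not overlap [5, 6]. Papp and Wattenhofer sharpened the polynomial exponent for proportional majority and minority rules [7], and obtained exponential times using edge weights [8]. Under uniformly random updating, Rouquier, Regnault, and Thierry proved an exponential lower bound for the minority rule on trees of maximum degree four [9]. On those trees their rule is a special case of the present model. Exponential bounds are also known for an edge-based win-stay, lose-shift rule [10], and convergence times of a family of asynchronous automata on rings have been classified [11]. We know of no superexponential lower bound for these rules under uniformly random updating.

We show that exponential time is far from the worst case. In the coordination game used to illustrate the thermal transition in Ref. [4], consensus can be certain and yet take time $N^{(1-o(1))N}$, and the constant in this exponent is optimal. For anti-coordination games with a high enough aspiration, full satisfaction can be certain and yet take time $\exp(2^{cN})$, on unweighted networks of bounded degree. This is optimal up to the value of $c>0$. Both times greatly exceed the number $2^N$ of states, although every transition rate is zero or one.

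Section II defines the model and two construction tools. Section III proves the classification for rational agents. Section IV considers irrational agents, Sec. V treats the prisoner's dilemma, and Sec. VI concludes.

## II. Model

Agents occupy the $N\ge2$ nodes of a connected simple graph with edge set $E$. Each is a cooperator (C) or a defector (D). Agent $v$ has degree $k_v$, and a fraction $\rho_v$ of her neighbors cooperate. The rational dynamics of Ref. [4] is as follows.

(i) A cooperator earns $R\rho_v+S(1-\rho_v)$, and a defector earns $T\rho_v+P(1-\rho_v)$.

(ii) An agent is *dissatisfied* if she earns less than the aspiration $m$. We assume $m\notin\{R,S,T,P\}$ throughout.

(iii) Under asynchronous updating, each agent has a Poisson clock of rate one, and switches strategy at a ring if she is dissatisfied. Under synchronous updating, all dissatisfied agents switch in every round.

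Poisson clocks give the same sequence of states, and the same mean times, as selecting one random agent per step of length $1/N$.

A state is absorbing exactly when everyone is satisfied. Let $t_s$ be the first time this happens. For asynchronous updating, define

$$\mathcal T(N)=\max\ \mathbb E\big[t_s\,\mathbf 1_{\{t_s<\infty\}}\big],$$

where the maximum is over networks with at most $N$ nodes and over initial states. Constants in asymptotic notation may depend on the payoffs and on $m$.

### A. Rescaled parameters and thresholds

Following Refs. [3, 4], put

$$\sigma=\frac{S-m}{|R-m|},\quad \tau=\frac{T-m}{|P-m|},\quad \kappa_c=\operatorname{sgn}(R-m),\quad \kappa_d=\operatorname{sgn}(P-m).$$

Cases I, II, and III are $(\kappa_c,\kappa_d)=(1,1)$, $(1,-1)$, and $(-1,-1)$. The remaining case becomes case II on exchanging the strategies. Define

$$a=\frac1{1+|\tau|},\qquad b=\frac{|\sigma|}{1+|\sigma|}.$$

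Both lie in $(0,1)$, and $a<b$ exactly when $|\sigma\tau|>1$. The conditions for dissatisfaction are:

| Parameters | Cooperator dissatisfied | Parameters | Defector dissatisfied |
|---|---|---|---|
| $\kappa_c=1,\ \sigma>0$ | never | $\kappa_d=1,\ \tau>0$ | never |
| $\kappa_c=1,\ \sigma<0$ | $\rho<b$ | $\kappa_d=1,\ \tau<0$ | $\rho>a$ |
| $\kappa_c=-1,\ \sigma>0$ | $\rho>b$ | $\kappa_d=-1,\ \tau>0$ | $\rho<a$ |
| $\kappa_c=-1,\ \sigma<0$ | always | $\kappa_d=-1,\ \tau<0$ | always |

### B. Anchors and tuned agents

In this subsection both thresholds are in force, that is, $\kappa_c\sigma<0$ and $\kappa_d\tau<0$. An *anchor* is an ordinary agent belonging to a group that stays satisfied whatever the rest of the network does.

**Lemma 1.** Suppose that some agents request prescribed numbers of cooperating and defecting anchors as neighbors, at most $\Delta\ge1$ each and $Q$ in total. The requests can be met with $O(\Delta+\sqrt Q)$ new nodes.

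*Proof.* Let $\epsilon=\frac12\min(a,1-a,b,1-b)$. In case I, take a clique of $M$ cooperators and a clique of $M$ defectors. In case III, join each of $M$ cooperators to each of $M$ defectors. In case II, join each of $M$ defectors to all members of a clique of $\lceil M/\epsilon\rceil+1$ cooperators.

Choose $M=O(\Delta+\sqrt Q)$ with $M\ge\Delta$ and $Q/M+1\le\epsilon(M-1)$. Distribute the requested edges cyclically among the anchors of each strategy, so that each anchor receives at most $\epsilon(M-1)$ of them. Every anchor then has $\rho$ within $2\epsilon$ of the endpoint of $[0,1]$ at which she is satisfied, and hence is satisfied. An unused clique is discarded. ∎

**Lemma 2.** Let $a\ne b$ and $c\in\{a,b\}$. Let $v$ have $d\ge1$ neighbors, of which a variable number $j$ cooperate, and fix an integer $0\le\ell\le d+1$. Giving $v$ a further $O(d)$ anchor neighbors, including both strategies, we can ensure that:

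- $|\rho_v-c|<|a-b|$ always;
- the test at $c$ becomes $j<\ell$ if it was $\rho<c$, and $j\ge\ell$ if it was $\rho>c$.

*Proof.* Make the total degree $k$ a large constant multiple of $d$. Use $\lceil ck\rceil-\ell$ cooperating anchors for the first test, or $\lfloor ck\rfloor+1-\ell$ for the second. Fill the remaining places with defecting anchors. The tests are as stated, and $|\rho_v-c|\le(d+1)/k$. ∎

We call such an agent *tuned to $c$*. She never crosses the other threshold.

## III. Rational agents

**Theorem 1.** For rational agents under asynchronous updating, with $m\notin\{R,S,T,P\}$, the following holds as $N\to\infty$.

| Region | Parameters | Worst-case time |
|---|---|---|
| A | Case III, $\sigma,\tau>0$, $\sigma\tau<1$ | $\ln\ln\mathcal T=\Theta(N)$ |
| B | Case I, $\sigma,\tau<0$, $\sigma\tau>1$ | $\mathcal T=N^{(1+o(1))N}$ |
| C | Case II, $\sigma<0<\tau$, $\sigma\tau>-1$ | $N^{(1-o(1))N}\le\mathcal T\le2N^{2N}$ |
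| D | Case II, $\sigma<-1$, $\tau<0$ | $\mathcal T=e^{\Theta(N)}$ |
| E | All other parameters in cases I–III | $\mathcal T\le3N^2$ |

The lower bounds in A–D hold, with probability tending to one, in examples where full satisfaction is certain. In region A these examples have bounded degree.

For instance, $R=P=0$ and $S=T=1$ lies in region A for $1/2<m<1$. The case I game with $\sigma=\tau=-2$, simulated in Ref. [4], lies in region B.

### A. Polynomial and exponential times

Before absorption, the mean wait for the next switch is at most one. A bound on the number of switches therefore bounds $\mathcal T$. Region E has five parts.

*One strategy is never dissatisfied.* Each agent switches at most once.

*Case III with $\sigma<0$ or $\tau<0$.* One strategy is always dissatisfied, and consensus on the other is not absorbing. There are no absorbing states, so $\mathcal T=0$.

*Case I with $\sigma,\tau<0$ and $b\le a$, or case III with $\sigma,\tau>0$ and $a\le b$.* We use a standard energy [5, 6]. Let $X$ be the set of cooperators, let $e(X)$ count its internal edges, and put

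$$\Phi=e(X)-\sum_{v\in X}\left(\lfloor ak_v\rfloor+\tfrac12\right).$$

Every switch raises $\Phi$ by at least $1/2$ in case I, and lowers it by at least $1/2$ in case III. Since $-2|E|\le\Phi\le|E|$, there are at most $3N^2$ switches.

*Case II with $\sigma<0<\tau$ and $a\le b$.* Suppose that a path ends in an absorbing state with cooperator set $Y$. If some member of $Y$ switched to C along the path, consider the last such switch. All other members of $Y$ were then cooperating, so the switching defector had $\rho\ge b\ge a$. She was satisfied, a contradiction.

Thus $Y$ cooperates initially, and it stays satisfied on every trajectory. Every agent outside $Y$ then always has $\rho\ge a$. No defector ever switches, so there are at most $N$ switches.

*Case II with $\tau<0$ and $-1\le\sigma<0$.* Here defectors are always dissatisfied and $b\le1/2$. Let $F$ count the edges with a defecting end, plus $1/2$ if everyone defects. Consider a cooperator $v$ with $d\ge1$ defecting neighbors. Her edges to them contribute $-d$ to the drift of the edge count. If she is dissatisfied, her own switch contributes $k_v-d\le d-1$.

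The drift of $F$ is therefore at most $-1+1/2$ in a mixed state, and it is $-N/2$ at full defection. Optional stopping gives $\mathbb E t_s\le2|E|+1\le N^2$. This completes region E.

In region D, defectors are again always dissatisfied. With probability $e^{-N}$, in one unit of time each defector's clock rings exactly once and no other clock rings. This yields full cooperation, so $\mathbb Et_s\le e^N$.

For the lower bound, start the complete graph from full defection. All agents flip independently until at least $bN$ cooperate, and $b>1/2$. Independently flipping agents started at D each cooperate with probability at most $1/2$ at any time. Hoeffding's inequality and the total clock rate $N$ give $\Pr(t_s\le t)\le tNe^{-cN}$ for some $c>0$ and large $N$.

### B. Upper bounds in the slow regions

Call a state *open* if it is not absorbing but can reach an absorbing state. It suffices to bound the mean time to leave the open states. Each ring selects a given agent with probability $1/N$. Hence, if a set of states can always be left within $\ell$ switches,

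$$\text{mean exit time}\le\ell N^{\ell-1}.\tag{1}$$

Taking $\ell=2^N$ proves the upper bound in region A.

In regions B and C, call a set *cohesive* if each member has at least a fraction $b$ of her neighbors in it [12]. Unions of cohesive sets are cohesive, so the cooperators contain a largest one, their *core* $K$. The core never shrinks. Repeatedly switching dissatisfied cooperators leaves exactly $K$ cooperating, after at most $N$ switches. We call this *peeling*; a similar procedure is used in Ref. [9].

In region B the defectors also have a core $K'$, defined with the fraction $1-a$. From an open state, choose a reachable absorbing state, with cooperators $Y\supseteq K$ and defectors $Y'\supseteq K'$. One inclusion is strict, since otherwise the present state is absorbing.

If $Y'\ne K'$, peeling the cooperators makes all of $Y'$ defect, which enlarges $K'$. If $Y\neq K$, peeling the defectors enlarges $K$. The quantity $|K|+|K'|$ takes at most $N$ values in open states, so Eq. (1) gives $\mathcal T\le N^{N+1}$.

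In region C, first peel down to $K$. If the result is still open, take a path from it to an absorbing state with cooperators $Y$. Order $Y\setminus K$ by the last switch to C on this path, and perform only these switches, in that order. Each agent sees no more cooperators than she did on the path, so each switch is allowed. Equation (1) with $\ell=2N$ gives $\mathcal T\le2N^{2N}$.

### C. Factorial times

We first analyze an auxiliary process. An active node becomes inactive at rate one. An inactive node $v$ becomes active at rate one if it has at least $h_v$ active neighbors.

For large $n$, put $r=\lceil\ln n\rceil$, $q=\lfloor n/r^2\rfloor$, and $L=r\lfloor n/r\rfloor$. Divide a path $v_1,\dots,v_L$ into $r$ equal segments, and join each segment completely to its own *pool* of $q$ nodes. Set $h=0$ in the pools, $h=q$ at $v_1$, and $h=q+1$ on the rest of the path. Start with all nodes inactive.

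Activity can advance along the path only while a whole pool is active, and a full pool lasts for a time of order $1/q$.

**Lemma 3.** For large $n$, the probability that $v_L$ is activated by time $t$ is at most $(2+t)(q/4)^{-L}$.

*Proof.* Let $J$ be the largest index of an active path node, or zero if there is none. Stop when $J=L$. Before then, let $y$ count the inactive nodes in the pool of $v_{J+1}$. The index $J$ can increase only by one, and only if $y=0$. With $\lambda=q/4$, define

$$F=\lambda^J(1+2^{-y})\quad(J<L),\qquad F=\lambda^L\quad(J=L).$$

After division by $\lambda^J$, the drift of $F$ has three contributions:

- Pool flips contribute $2^{-y}(3y-q)/2$.
- If $J\ge1$, deactivation of $v_J$ contributes at most $2/\lambda-1\le-1/2$.
- If $y=0$, activation of $v_{J+1}$ contributes at most $2\lambda=q/2$.

The first and third together are nonpositive for $y\le q/3$. For $y>q/3$ they are at most $q2^{-q/3}\le1/2$. Thus the drift is nonpositive for $J\ge1$ and at most one for $J=0$. It follows that $\mathbb EF\le2+t$, and Markov's inequality finishes the proof. ∎

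The auxiliary graph has $(1+o(1))n$ nodes, $O(n^2/r^2)$ edges, and maximum degree $O(n/r)$. By Lemmas 1 and 2, tuning all its nodes costs only $O(n/r)$ anchors. Also, $(q/4)^L=n^{(1-o(1))n}$. It remains to use $o(n)$ further nodes to make absorption certain, but impossible before $v_L$ is activated.

*Region C.* Here $b<a$. Let active mean defecting, and tune the path and pools to $b$, so that active agents are always dissatisfied. Before tuning, add an initially defecting agent $u$, adjacent to $v_L$ and to every pool node, and raise their values of $h$ by one. Tune $u$ to $a$ with $\ell=1$. She can switch exactly when all these neighbors defect, and she never switches back.

While $u$ defects, the auxiliary process runs unchanged and the pool agents are dissatisfied. From any such state we can activate the pools, then the path in order, and then switch $u$. Once $u$ cooperates, deactivating all nodes gives an absorbing state, because now every $h\ge1$. The state space is finite, so absorption is certain.

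*Region B.* Here $a<b$. Let active mean cooperating, and tune the path and pools to $a$. Active agents are again always dissatisfied.

Let $W$ be the clique of $M=O(n/r)$ defecting anchors, and let $w_1\in W$ be adjacent to $v_L$. We now make this clique only barely stable. The integer $e=\lfloor a(M-1)/(1-a)\rfloor$ satisfies

$$\frac{e}{e+M-1}\le a<\frac{e+1}{e+M}.\tag{2}$$

By the proof of Lemma 1, each member of $W$ has at most $e$ neighbors outside $W$. Add new cooperating anchors until $w_1$ has exactly $e+1$ outside neighbors and the other members have exactly $e$. This costs $O(M)$ nodes.

By Eq. (2), only $w_1$ can be the first member of $W$ to switch, and only when all her outside neighbors cooperate, including $v_L$. Until then the auxiliary process runs unchanged and the pool agents are dissatisfied.

In case I, extra cooperators never prevent a switch to C. From any reachable state we can therefore convert the pools, the path, $w_1$, and then the rest of $W$. Full cooperation is certain.

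Lemma 3 now gives the lower bounds in regions B and C.

### D. Doubly exponential times

In region A we have $b<a$. Cooperators are dissatisfied when $\rho>b$, and defectors when $\rho<a$.

We build a network that must complete an exponentially long task while a group of 33 agents avoids becoming wholly inactive. Nested counters [13] and random restarts of long computations [14] are familiar ideas. The difficulty is to realize them with undirected edges and with agents who can lose their state at any moment.

#### 1. The network

A *C-cell* is an agent tuned to $a$, called active when cooperating. A *D-cell* is an agent tuned to $b$, called active when defecting. Since $b<a$, active cells are always dissatisfied. Define the input of a cell by

$$I_v=\#\{\text{active neighboring cells of the other type}\}-\#\{\text{active neighboring cells of its own type}\}.$$

We call the two terms excitation and inhibition. If $v$ has $n_D$ neighboring D-cells, the number of its neighboring cells that cooperate is $n_D-I_v$ for a C-cell and $n_D+I_v$ for a D-cell. Lemma 2 therefore lets us prescribe that an inactive cell is dissatisfied exactly when $I_v\ge h_v$.

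The cells form levels $0,\dots,n$. Level 0 is one D-cell $z_0$, with $h=1$. Each level $i\ge1$ consists of three consecutive blocks, and each block has the following four stages.

| Stage | Cells | $h$ | Neighbors in level $i-1$ |
|---|---|---|---|
| Reader | one C-cell | 1 in the first block, otherwise 2 | $z_{i-1}$ |
| Guards | five D-cells | 1 | all D-cells |
| Checkers | four C-cells | 5 | all C-cells |
| Exit | one D-cell | 4 | none |

Within a level, consecutive stages among the twelve are completely joined. The last exit is called $z_i$. A level is *empty* if none of its cells is active.

We also add a *latch*, a complete bipartite graph with sides $U$ and $W$ of a large constant size $M$. Put $e=\lfloor bM/(1-b)\rfloor\ge1$ and $f=\lfloor(1-a)M/a\rfloor$, so that

$$\frac e{e+M}\le b<\frac{e+1}{e+M},\qquad \frac M{M+f+1}<a\le\frac M{M+f}.\tag{3}$$

Give each member of $U$ exactly $e$ cooperating anchors, except that at one member $z_0$ replaces an anchor. Give each member of $W$ exactly $f$ defecting anchors, and join one member $w_1$ also to $z_n$. When tuning $z_0$ and $z_n$, count a cooperating latch neighbor as one unit of excitation.

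Initially all cells are inactive, $U$ cooperates, and $W$ defects. The latch is *reversed* if $U$ defects and $W$ cooperates. Equation (3) and the choice $1/M\le\min(b,1-a)$ give three properties.

**(L1)** In the initial position, the whole latch is satisfied unless $z_n$ is active. In that case $w_1$ is dissatisfied.

**(L2)** If some member of $U$ defects, all defectors in $W$ are dissatisfied. If some member of $W$ cooperates and $z_0$ is inactive, all cooperators in $U$ are dissatisfied.

**(L3)** In the reversed position, the whole latch is satisfied.

Apply Lemma 1 separately to each agent who needs anchors. The resulting network is connected, has bounded degree, and has $\Theta(n)$ nodes.

#### 2. Full satisfaction is certain

Suppose that the latch is in its initial position, levels $0,\dots,i$ are empty, and only exits are active in higher levels. We claim that $z_i$ can be made the only active cell in levels $0,\dots,i$, without changing higher levels.

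For $i=0$, the latch supplies the required input. For $i\ge1$, treat the three blocks in order, as follows.

1. Activate $z_{i-1}$ by induction. This is allowed because exits have no neighbors in the level below.
2. Activate the reader, and deactivate $z_{i-1}$ and the preceding exit, if any.
3. Activate the guards, the checkers, and the exit, in that order. None of them is inhibited.
4. Deactivate the reader, the guards, and the checkers.

This proves the claim.

From any reachable state, we can deactivate all cells. If the latch is in its initial position, we then activate $z_n$ and switch $w_1$. Once it has left that position, (L2) lets us reverse it with all cells inactive.

The resulting state is absorbing. The latch is satisfied by (L3), the cell $z_n$ has input $1<4$, and all other cells have input zero. Absorption is therefore certain.

#### 3. Each level doubles the work

Let $t^*$ be the first activation time of $z_n$. By (L1), the latch is unchanged before $t^*$. During this period either some cell is active or $z_0$ has input one, so $t_s\ge t^*$.

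A *run of level $i$* is a time interval that starts with level $i$ empty and ends with $z_i$ active.

**Lemma 4.** Up to time $t^*$, every run of level $i\ge1$ contains two disjoint runs of level $i-1$.

*Proof.* Within the run, let $t_j$ be the first activation time in any of the stages $j,\dots,12$ of level $i$. Beyond stage 1, excitation from outside the level is below threshold: it is at most one for a reader, at most three for $z_i$, and zero otherwise. For $j\ge2$, the cell activated at $t_j$ thus needs an active cell in the preceding stage. It must therefore belong to stage $j$, and $t_1<\dots<t_{12}$.

At $t_3$ a checker is activated while the following exit is inactive. Its threshold is five. Hence all five guards are active, and no C-cell of level $i-1$ is active.

Let $t'$ be the last activation of one of these guards before $t_3$. Their checkers were still inactive, so that guard had excitation at most one. Consequently no D-cell of level $i-1$ was active at $t'$.

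All five guards remain active from $t'$ to $t_3$, and they inhibit every D-cell of level $i-1$. The largest possible excitation of such a cell exceeds its threshold by at most four. Indeed, it is five for a guard, at most seven for an exit, and four for $z_0$. None of these cells can be activated between $t'$ and $t_3$, so level $i-1$ is empty at $t_3$.

At $t_5$ the second reader is activated while its guards are inactive. Its threshold of two requires $z_{i-1}$ to be active. Thus $[t_3,t_5]$ is a run of level $i-1$. The same argument applies to $[t_7,t_9]$. ∎

A run of level $n$ therefore contains at least $2^n$ rings of the clock of $z_0$.

Say that an *attempt* begins when level $n$ ceases to be empty, and ends when it is empty again. Only the first reader can begin an attempt, so attempts begin at rate at most one. An attempt that reaches $t^*$ must survive $2^n$ rings at $z_0$.

Watch only the clocks of $z_0$ and of the 33 cells of level $n$. Their successive rings have independent uniform labels. Whatever the past, with probability at least $\delta=34^{-33}$ the next rings select the active cells of level $n$ one after another. This ends the attempt within 33 rings. Summing over attempts gives

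$$\Pr(t_s\le t)\le\Pr(t^*\le t)\le t\,(1-\delta)^{\lfloor2^n/33\rfloor}.\tag{4}$$

Since $N=\Theta(n)$, there is a constant $c>0$ such that $t_s\ge\exp(2^{cN})$ with probability tending to one. This completes the proof of Theorem 1. ∎

### E. Role of the network and the update rule

On the complete graph, satisfaction depends only on an agent's strategy and the number of cooperators. A shortest path to absorption changes this number monotonically, and the agents involved can switch in any order. It is completed in unit time with probability at least $e^{-N}$. Thus $\mathbb E[t_s\mathbf 1_{\{t_s<\infty\}}]\le e^N$ for every game, and the two slowest classes require network structure.

In regions A and B they also require asynchronous updating. Write $c_v=1$ for C and $c_v=0$ for D. The synchronous rule sets $c_v(t+1)=1$ exactly when $\sum_uw_{uv}c_u(t)>\eta_v$, with half-integers $\eta_v=O(k_v)$. Edge weights are $-1$ in A and $+1$ in B. Integer diagonal weights $w_{vv}=O(k_v)$ account for the difference between the two thresholds. The classical energy [5]

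$$-\sum_{u,v}w_{uv}c_u(t)c_v(t-1)+\sum_v\eta_v\,[c_v(t)+c_v(t-1)]$$

changes in the next round by $-\sum_v[c_v(t+1)-c_v(t-1)]\,[\sum_uw_{uv}c_u(t)-\eta_v]$. This is at most $-1/2$ unless the states at $t+1$ and $t-1$ agree. The energy has range $O(N^2)$, so a fixed point or a two-cycle is reached within $O(N^2)$ rounds.

## IV. Irrational agents

At effective temperature $\theta>0$, a selected agent switches with probability $1/(1+e^{s/\theta})$, where the normalized payoff excess of Ref. [4] satisfies $|s|\le1$.

Fix a fully satisfied state, if one exists. Under asynchronous updating it is reached in unit time if every agent who differs from it is selected once and switches, while no one else is selected. The mean time of the first visit therefore satisfies

$$\mathbb E\,t_s\le e^N\,(1+e^{1/\theta})^N\tag{5}$$

on every network and from every initial state.

On the large networks constructed for regions A–C, any fixed level of irrationality thus shortens the wait by a superexponential factor. Irrational agents do not remain in the state they find.

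## V. The prisoner's dilemma

Let $T>R>m>P>S$. This is case II with $\sigma<0<\tau$ and

$$|\sigma\tau|=\frac{(m-S)(T-m)}{(m-P)(R-m)}>1,$$

so $a<b$. Section III A showed that an asynchronous path to full satisfaction contains no switch from D to C. Synchronous agents can escape this restriction by becoming cooperators together.

**Theorem 2.** For rational agents in any prisoner's dilemma with $P<m<R$, an asynchronous trajectory that reaches full satisfaction has at most $N$ switches. Under synchronous updating, the largest finite time to full satisfaction, over networks with at most $N$ nodes and over initial states, is $2^{\Theta(N)}$.

*Proof.* The first statement was proved above, and the upper bound $2^N$ holds because the synchronous rule is deterministic. For the lower bound we build a counter that stops itself. Using clocks to direct signals through undirected edges is a standard device in automata networks; see Ref. [15].

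An agent switches if $\rho<a$ and keeps her strategy if $\rho\ge b$. A *NOR agent* is one tuned to $a$ with $\ell=1$. She cooperates at time $t+1$ exactly when she and all her non-anchor neighbors defect at time $t$.

*Clocks.* Suppose for now that a large set $B$ defects at even times and cooperates at odd times. Join two agents $K_0,K_1$ to all of $B$. If $B$ dominates their neighborhoods, they switch every second round. Start them so that $K_0$ defects at times $0,3$ modulo four, and $K_1$ at times $1,2$. Add NOR agents $\beta_0,\beta_1$, started so as to defect at even and odd times, respectively. Each residue modulo four is then the only one at which a certain pair $(K_i,\beta_j)$ both defect.

*Gates.* Arrange further NOR agents in four cyclically ordered layers. Join each gate in layer $p$ to its inputs in layer $p-1$, and to the clock pair for residue $p-1$. Initially only layer 0 may cooperate.

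By induction, layer $p$ cooperates only at times congruent to $p$. When a gate is enabled, it and the next layer defect, so it computes the NOR of its inputs. The gates adjacent to $\beta_j$ cooperate only when $\beta_j$ does, so they do not disturb her alternation.

*Counter.* Use bits $x_0,\dots,x_{n-1}$ and $y_1,\dots,y_n$, initially zero, with the constant $y_0=1$ and the update

$$x_i'=x_i\oplus y_i,\qquad y_{i+1}'=x_iy_i.$$

Layer 0 stores the bits and their negations. Layer 1 computes the conjunctions of literals of each pair $x_i,y_i$. Layer 2 obtains each new literal as the NOR of the conjunctions on which it is false. Layers 3 and 0 each negate once. This takes $O(n)$ gates and edges.

While $y_n=0$, the sum $\sum_{i<n}2^ix_i+\sum_{i\ge1}2^iy_i$ increases by one per update. Hence $y_n$ first becomes one at a finite time $t^*\ge4\cdot2^n$, divisible by four.

*Stopping.* Let $g$ be the number of NOR agents so far. Add $g+1$ copies of the layer-0 gate storing the negation of $y_n$, and $g+1$ gates without inputs in layer 2. There are now $G=3g+2$ NOR agents. At least $g+1$ of them cooperate at every even time before $t^*$, and at most $g$ do at $t^*$.

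Take $|B|=M=O(G)$ with $G/M<\min(a,1-b)$. Add a constant number $\Lambda$ of initially defecting *stoppers*, where $2/(\Lambda+2)<\min(a,1-b)$. Join them to all of $B$ and to all NOR agents, who are tuned after these edges are added. Give each stopper $e$ cooperating anchors, where $e$ is the least nonnegative integer with $e+g+1\ge a(M+G+e)$. Then $1\le e=O(M)$ and

$$\frac{e+g}{M+G+e}<a\le\frac{e+g+1}{M+G+e}.$$

The only neighbors of $B$ are the stoppers and $K_0,K_1$. So $B$, started at D, alternates as assumed while the stoppers defect. The stoppers are satisfied at odd times, and at even times before $t^*$.

At $t^*$ the stoppers and $B$ switch to C together, and both groups are satisfied from then on, as are $K_0$ and $K_1$. One round later, every NOR agent is a satisfied defector. By Lemmas 1 and 2, the network has $O(n)$ nodes. ∎

## VI. Conclusions

For rational agents updating asynchronously, the signs of the rescaled parameters, the curves $|\sigma\tau|=1$, and the line $\sigma=-1$ in case II separate four growth classes for the worst-case time to full satisfaction. The complete graph is at most exponentially slow. Networks can be factorially slow in regions B and C, and doubly exponentially slow in region A, even with bounded degree. Persistent strategy changes in a simulation therefore do not, on their own, establish a steady state of partial satisfaction.

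Neither update rule is uniformly faster. In the worst case, asynchronous updating is much slower in regions A and B, whereas synchronous updating is much slower in the prisoner's dilemma with $P<m<R$.

The superexponential bounds use designed networks and initial states, and the constants in Eq. (4) are far from optimized. We make no claim about typical runs on random or scale-free networks. It remains open whether such networks show superexponential times, whether the factorial times survive a bound on the degree, and where the exponent in region C lies between $N\ln N$ and $2N\ln N$.
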